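# A SHORT CONVERGENCE PROOF FOR A SIMPLICIAL METHOD FOR LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Quy proposed a simplicial branch-and-bound algorithm for linear programs with equilibrium constraints. We derive its convergence theorem from one inequality for the complementarity gap and König's lemma. As in the original theorem, an infinite run is assumed to have bounded iterates and a locally exhaustive subdivision. We make explicit two conventions that the original proof uses tacitly: the relative tolerance is at most one, and the multiplier may vanish when some constraint is active. Examples show that neither can be omitted. For linear data, the second is not needed for infinite runs if the relaxed problems are solved at vertices.

## 1. Introduction

In a mathematical program with equilibrium constraints one minimizes a function $f(x,y)$ over those pairs $(x,y)\in D\subseteq R^{n+m}$ that satisfy

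$$y\in C(x),\qquad (v-y)^TF(x,y)\ge 0\quad\text{for all } v\in C(x).$$

The program is called linear when $f$ and $F$ are affine and the constraints are polyhedral. Its feasible set is in general nonconvex even then.

Muu and Quy [6] solve the linear problem globally by subdividing the unit simplex in the space of Kuhn-Tucker multipliers. Their main result [6, Theorem 1] has three assertions. A finite run yields an $\varepsilon$-optimal solution. In a bounded infinite run with a locally exhaustive subdivision, the lower bounds tend to the optimal value and some cluster point is optimal. If the subdivision is exhaustive, every cluster point is optimal. Other global methods can be found in [7, 9, 11]. We know of no proof of this theorem other than the one in [6].

That proof follows a nested sequence of simplices, extracts convergent subsequences of the iterates and of the subdivision points, and passes to the limit in each constraint. For the third assertion it interlaces a given subsequence with a second, nested one, referring to [4, 5], and then repeats the limit argument.

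Here we follow a single number, the complementarity gap of the current iterate. Inequality (6) below bounds it by a multiple of the distance between the two subdivision points. One application of König's lemma then gives both assertions on infinite runs. No limit of subdivision points and no interlacing is needed, and no lemma of [6] is used.

The ingredients are known. The relaxation, and the observation that it is exact when the two subdivision points coincide, are from [6]. Related adaptive schemes appear in [4, 5, 10]. The covering argument for lower bounds and the use of infinite branches are standard [2, Chapter IV], and the tree lemma is König's [3]. Our contribution is the shorter derivation and the clarification of the statement.

A clarification is needed because the printed theorem, read literally, is false in two borderline situations. It concerns a problem whose multiplier must be nonzero, whereas the algorithm and the proof in [6] both accept a zero multiplier. It also allows every tolerance $\varepsilon\ge0$. We prove all three assertions for $0\le\varepsilon\le1$ and for the problem that the proof in [6] actually treats. We then recover the literal conclusions whenever the multiplier obtained is nonzero. For linear data and vertex solutions, this is so at every cluster point.

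Section 2 recalls the dual formulation. Section 3 contains the algorithm, the theorem and its whole proof. Section 4 deals with the two borderline situations.

## 2. Preliminaries

We assume that $f$ is continuous, $D$ is closed, and

$$C(x)=\{y\in R^m: Ax+By+b\ge0\},\qquad F(x,y)=Px+Qy+q,$$

where $b\in R^\ell$. Denote the multiplier by $z\in R^\ell$. For a point $p=(z,x,y)$ write $f(p):=f(x,y)$ and $w:=Ax+By+b$. A superscript on $p$ is inherited by $z$ and $w$. Define the closed set

$$\Omega:=\{p:\ (x,y)\in D,\ z\ge0,\ w\ge0,\ Px+Qy+q=B^Tz\}.$$

By the Kuhn-Tucker theorem, the program amounts to minimizing $f$ over $\{p\in\Omega: z^Tw=0\}$. The case $z=0$ involves no complementarity and is solved separately, as Problem (CP0) of [6]. The remaining case is

$$f_1:=\inf\{f(p):\ p\in\Omega,\ z^Tw=0,\ z\ne0\}.\tag{CP1}$$

The feasible set of (CP1) need not be closed. At each of its points some $w_i$ vanishes, so it lies in the feasible set of

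$$\bar f_1:=\inf\{f(p):\ p\in\Omega,\ z^Tw=0,\ \min_i w_i=0\}.\tag{$\overline{\rm CP1}$}$$

Thus $\bar f_1\le f_1$. The added points have $z=0$ and are feasible for (CP0), so either problem, together with (CP0), solves the original program.

Let $S_1$ be the convex hull of the unit vectors $e^1,\dots,e^\ell$. A point $p\in\Omega$ is feasible for $(\overline{\rm CP1})$ if and only if

$$z=t\lambda\quad\text{and}\quad\lambda^Tw=0\qquad\text{for some } t\ge0,\ \lambda\in S_1.\tag{1}$$

Indeed, for a feasible point take $\lambda=z/\|z\|_1$ if $z\neq0$, and $\lambda=e^i$ with $w_i=0$ if $z=0$. The converse is clear. Condition (1), with $t=0$ allowed, is the feasibility test applied in the proof in [6].

For a simplex $S\subseteq S_1$ put $C_S:=\{t\lambda: t\ge0,\ \lambda\in S\}$. The relaxed problem is

$$\beta(S):=\min\{f(p):\ p\in\Omega,\ z\in C_S,\ \lambda\in S,\ \lambda^Tw=0\}.\tag{RCPS}$$

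As in [6], each relaxed problem that occurs is supposed either to be infeasible, in which case $\beta(S)=+\infty$, or to have an optimal solution $(\lambda^S,p^S)$. Since $(\lambda^S)^Tw^S=0$, we have $\min_i w^S_i=0$. Hence $p^S$ is feasible for $(\overline{\rm CP1})$ exactly when

$$(z^S)^Tw^S=0.\tag{2}$$

## 3. The simplicial algorithm and its convergence

The *incumbent* is the best feasible point of $(\overline{\rm CP1})$ found so far. Every $p^S$ satisfying (2) is a candidate. Further candidates may come from any source. In [6] they come from the problem

$$\min\{f(p):\ p\in\Omega,\ z=\lambda^S,\ z^Tw=0\}.\tag{UCPS}$$

Let $\alpha_k$ be the value of the incumbent when iteration $k$ begins, and put

$$\theta_k:=\alpha_k-\varepsilon(|\alpha_k|+1).$$

If there is no incumbent, put $\alpha_k=\theta_k=+\infty$.

**ALGORITHM 1** (Muu and Quy [6]). Solve the relaxed problem on $S_1$ and determine the incumbent, if any. Let $\Gamma_1:=\{S_1\}$ if $\beta(S_1)<\theta_1$, and $\Gamma_1:=\emptyset$ otherwise.

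*Iteration $k$* $(k=1,2,\dots)$.

a) If $\Gamma_k=\emptyset$, stop.

b) Otherwise select $S_k\in\Gamma_k$ with the least bound $\beta_k:=\beta(S_k)$. Subdivide it into finitely many simplices, its *children*, whose union is $S_k$. Solve their relaxed problems and update the incumbent. Replace $S_k$ in $\Gamma_k$ by its children, and delete every $S$ with $\beta(S)\ge\theta_{k+1}$. What remains is $\Gamma_{k+1}$.

Write $(\lambda^k,p^k)$ for the solution of the relaxed problem on $S_k$. A simplex satisfying (2) is deleted at once, so $z^k\neq0$. The points $\lambda^k$ and $\pi^k:=z^k/\|z^k\|_1$ both lie in $S_k$ and are called its *subdivision points*. In [6] the simplex is subdivided radially about their midpoint, or about the midpoint of a longest edge. Our proof does not depend on the rule.

We regard the simplices as nodes of the search tree. A *branch* is an infinite sequence of selected simplices, each a child of the preceding one.

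**Definition 1.** The subdivision is *exhaustive* if $\operatorname{diam}S_k\to0$ along every branch. It is *locally exhaustive* if $\liminf\|\pi^k-\lambda^k\|=0$ along every branch.

**Remark 1.** Definition 1 of [6] requires the two sequences of subdivision points of any infinite nested sequence of simplices to have a common cluster point. Applied to a subsequence of a branch on which $\lambda^k$ converges, this gives our condition. So our hypothesis is no stronger than the original one.

**Theorem 1.** *Let $0\le\varepsilon\le1$.*

(i) *If Algorithm 1 stops at iteration $k$ with an incumbent, then the incumbent is an $\varepsilon$-global optimal solution of $(\overline{\rm CP1})$, that is, $\alpha_k-\bar f_1\le\varepsilon(|\alpha_k|+1)$. If it stops without one, the problem is infeasible.*

(ii) *Suppose that the algorithm does not stop, that $\{p^k\}$ is bounded, and that the subdivision is locally exhaustive. Then $\beta_k\nearrow\bar f_1$, and some cluster point of $\{p^k\}$ solves $(\overline{\rm CP1})$. If the subdivision is exhaustive, every cluster point does.*

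*Proof.* (i) Let $\mathcal P_k$ consist of the simplices generated but not subdivided when iteration $k$ begins, including the deleted ones. They cover $S_1$. By (1), each feasible point of $(\overline{\rm CP1})$ is therefore feasible, with a suitable $\lambda$, for the relaxed problem on one of them. Hence

$$\min\{\beta(S):S\in\mathcal P_k\}\le\bar f_1.\tag{3}$$

Since $\alpha_k$ is nonincreasing and $\varepsilon\le1$, the threshold $\theta_k$ is nonincreasing. A deleted simplex thus never falls below it again, and

$$\Gamma_k=\{S\in\mathcal P_k:\beta(S)<\theta_k\}.\tag{4}$$

If $\Gamma_k=\emptyset$, then (3) and (4) give $\theta_k\le\bar f_1$, which is (i).

(ii) By (4), the minimum in (3) is $\beta_k=f(p^k)$. It is nondecreasing in $k$, because the bound of a child is at least that of its parent. By (3), the iterates and their cluster points lie in the closed set

$$\{p\in\Omega:\ \min_i w_i=0,\ f(p)\le\bar f_1\}.\tag{5}$$

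A point of this set solves $(\overline{\rm CP1})$ as soon as $z^Tw=0$. Put $M:=\sup_k\|z^k\|_1\|w^k\|<\infty$. Since $(\lambda^k)^Tw^k=0$,

$$0\le(z^k)^Tw^k=\|z^k\|_1(\pi^k-\lambda^k)^Tw^k\le M\|\pi^k-\lambda^k\|\le M\operatorname{diam}S_k.\tag{6}$$

For $\delta\ge0$, the selected simplices of diameter at least $\delta$ form a subtree, since a parent contains its children. *If this subtree is infinite, it contains a branch.* This is König's lemma: the root has infinitely many descendants in the subtree, hence so does one of its finitely many children, and so on.

Taking $\delta=0$, we obtain a branch. By local exhaustiveness and (6), the gap $(z^k)^Tw^k$ tends to zero along a subsequence. Any cluster point of that bounded subsequence solves $(\overline{\rm CP1})$. As $\beta_k=f(p^k)$ is monotone, $\beta_k\nearrow\bar f_1$.

If the subdivision is exhaustive, then for $\delta>0$ the subtree contains no branch, so it is finite. Thus $\operatorname{diam}S_k\to0$, and by (6) the gap tends to zero along the whole sequence. Every cluster point therefore solves $(\overline{\rm CP1})$. □

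## 4. The nonzero multiplier and the tolerance

We now compare Theorem 1 with the literal statement in [6], which refers to (CP1) and to any $\varepsilon\ge0$. For linear data, the relaxed problem on $S_k$ with $\lambda=\lambda^k$ fixed is a linear program over the polyhedron

$$R_k:=\{p\in\Omega:\ z\in C_{S_k},\ (\lambda^k)^Tw=0\}.$$

The computations in [6] solve such programs by the simplex method, so the natural case is that $p^k$ is a vertex of $R_k$.

**Proposition 1.** (i) *An optimal, or $\varepsilon$-optimal, solution of $(\overline{\rm CP1})$ with $z\ne0$ has the same property for* (CP1). *In the optimal case $f_1=\bar f_1$.*

(ii) *Let $f$ be affine and $D$ polyhedral. Under the hypotheses of Theorem 1*(ii), *we have $f_1=\bar f_1$, and so $\beta_k\nearrow f_1$.*

(iii) *If in addition every $p^k$ is a vertex of $R_k$, then every cluster point of $\{p^k\}$ has $z\neq0$. Hence Theorem 1*(ii) *holds with* (CP1) *and $f_1$ in place of $(\overline{\rm CP1})$ and $\bar f_1$.*

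*Proof.* (i) Such a point is feasible for (CP1), and $\bar f_1\le f_1$.

For (ii) and (iii), consider a subsequence along which $p^k\to p^*$ with $z^*=0$. We may assume that the support $I$ of $\lambda^k$ is constant along it. The polyhedron

$$\Pi:=\{p\in\Omega:\ w_i=0\ \text{for } i\in I\}$$

contains these $p^k$, and hence $p^*$. Also $R_k=\{p\in\Pi:z\in C_{S_k}\}$.

(ii) By the proof of Theorem 1, there is a subsequence along which $p^k$ tends to a solution $p^*$ and $\lambda^k,\pi^k$ tend to a common limit $\lambda^*$. By (i) we may suppose $z^*=0$, so the preceding paragraph applies.

The projection of $\Pi$ onto the $z$-space is a polyhedron containing the origin. The cone it generates is therefore polyhedral, and thus closed [8, Theorem 19.3 and Corollary 19.7.1]. This cone contains the $\pi^k$, hence $\lambda^*$. So some $p'\in\Pi$ has $z'=s\lambda^*$ with $s>0$. The support of $\lambda^*$ lies in $I$, so the half-open segment $[p',p^*)$ is feasible for (CP1). Consequently $f_1\le f(p^*)=\bar f_1$.

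(iii) Suppose that a cluster point $p^*$ has $z^*=0$. Then $2p^k-p^*\in\Pi$ for large $k$ in the subsequence. Indeed, a constraint of $\Pi$ that is tight at $p^*$ holds at $2p^k-p^*$ because it holds at $p^k$. One that is strict at $p^*$ holds because $2p^k-p^*\to p^*$.

The $z$-components of $p^*$ and $2p^k-p^*$ are $0$ and $2z^k\ne0$, and both lie in $C_{S_k}$. So $p^k$ is the midpoint of two distinct points of $R_k$, a contradiction. □

In the two examples below, $\ell=m=2$, and the data are chosen so that $z=(x_1,x_2)$ and $w=y$. That is, $A$, $Q$, $b$ and $q$ vanish, $B$ is the identity, and $Px=(x_1,x_2)$. No feasible point is known in advance. The candidates come from (2) and (UCPS), and each simplex is split at the midpoint of its subdivision points.

**Example 1** (a zero multiplier). Let $f=0$ and

$$D=\{x\in R^2_+:x_1+x_2\le\tfrac12\}\times\{(0,1)\}.$$

Problem (CP1) is solved by $x=(\frac12,0)$. The relaxed problem is feasible exactly when $e^1\in S$. In that case $\lambda^S=e^1$ and (UCPS) is infeasible.

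If the first relaxed problem returns the vertex with $z=0$, the algorithm stops with an incumbent that is infeasible for (CP1).

Suppose instead that on $S_k=[e^1,v^k]$ it returns the optimal solution $z^k=v^k/(2k)$. Then (2) fails, $S_k$ is bisected, and only the half containing $e^1$ survives. The run is infinite, bounded and exhaustive, but its only cluster point has $z=0$.

Thus both parts of Theorem 1 can fail for (CP1), and the vertex condition in Proposition 1(iii) cannot be omitted.

**Example 2** (a large tolerance). Let $\varepsilon=2$, $n=3$ and $f=x_3$. Let $D$ be the convex hull of the following points, written as $(z;w;f)$:

$$u^1=(1,0;\,0,1;\,10),\qquad u^2=(\tfrac12,\tfrac12;\,0,1;\,-38),\qquad u^3=(\tfrac34,\tfrac14;\,0,0;\,0),$$

$$u^4=(1,1;\,1,0;\,-11),\qquad u^5=(0,2;\,1,0;\,-10).$$

Identify $\lambda\in S_1$ with $\lambda_2\in[0,1]$. The face $w_1=0$ of $D$ is spanned by $u^1,u^2,u^3$. On it $f\ge10-96z_2$, with equality exactly on $[u^1,u^2]$. The face $w_2=0$ is spanned by $u^3,u^4,u^5$.

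The first relaxed solution is $u^2$, so $S_1$ is split at $\frac14$. The interval $[0,\frac14]$ has bound $-14$ and supplies the incumbent $u^1$. The interval $[\frac14,1]$ has bound $-11$ and supplies no candidate. It is deleted, since $\theta_2=-12$.

Next $[0,\frac14]$ is split at $\frac18$. The children have bounds $-2$ and $0$, and the second supplies the incumbent $u^3$. Now $\theta_3=-2$, so the algorithm stops with $\alpha_3=0$. But $u^5$ is feasible for (CP1) with value $-10$, so the error exceeds $\varepsilon(|\alpha_3|+1)=2$.

**Remark 2.** The assumption $\varepsilon\le1$ was used only to obtain (4). If deleted simplices are stored and (4) is taken as the definition of $\Gamma_k$, then Theorem 1 and Proposition 1 hold for every $\varepsilon\ge0$, with the same proofs. For background on the dual formulation, see [1].
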